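# The limits of asymptotic optimality in sequential multiple testing when the log-likelihood ratios have stationary increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of independent data streams, each with a simple null and a simple alternative hypothesis. We assume that each log-likelihood ratio stays within a bounded distance of a process whose increments are stationary and ergodic, with finite non-zero mean. No mixing condition is imposed. In this setup we determine exactly when the procedures of Song and Fellouris are asymptotically optimal. For identical streams with Hellinger affinity $h(n)$ after $n$ observations, the gap rule (known number of signals) is asymptotically optimal if and only if $\sum h(n)^2<\infty$, and the gap-intersection rule (bounds on this number) if and only if $\sum h(n)<\infty$. If the series still converges with the weight $\log n$, and the two error levels have comparable logarithms, the excess over the optimal expected sample size is bounded. For the gap rule, no weight of smaller order suffices. We also construct Markov streams for which no procedure is asymptotically optimal, and Markov streams for which knowing the number of signals reduces the optimal expected sample size at level $\alpha$ from order $\alpha^{-p}$, for any given $p\in(0,1)$, to order $|\log\alpha|$.

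## 1. Introduction

When $K$ binary testing problems are solved with data that arrive over time, the familywise error probabilities of both types can be controlled simultaneously. Procedures with this property were given by De and Baron (2012) and Bartroff and Song (2014). Song and Fellouris (2017) incorporated prior information on the number of signals, through the *gap rule* when this number is known and the *gap-intersection rule* when only bounds are available. Both rules control the errors under arbitrary dependence within each stream. For i.i.d. observations, both were shown to minimize the expected sample size to first order under every signal configuration. In the symmetric i.i.d. case, knowing the number of signals is worth a factor of two.

Song and Fellouris conjectured that the optimality holds to second order, and that it holds to first order beyond i.i.d. data. Regarding the first conjecture, Liu and Song (2026) used the Bayesian theory of Lorden (1977) to show that the excess expected sample size is bounded for i.i.d. streams with finite second moments.

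Regarding the second, the available results require a rate in the law of large numbers for the log-likelihood ratios. Lai (1981) and Tartakovsky (1998) used quick convergence for two and for several hypotheses. Song and Fellouris (2019) and Tartakovsky (2024) used complete convergence. Some condition is needed, because almost sure convergence does not ensure a finite expected sample size; see Tartakovsky et al. (2025). However, these conditions are only sufficient, and they give no second-order information. We are not aware of a necessary and sufficient condition for any broad class of dependent data.

In this work we replace the random walks of the i.i.d. theory by processes with stationary ergodic increments, up to a bounded remainder. Under this assumption, which is stated as (S) below, our contributions are the following.

First, we prove a dichotomy. Each of the two rules is either asymptotically optimal or has, for all large thresholds, infinite expected sample size under some configuration. A series of Hellinger affinities decides which case occurs, and the series is different for the two kinds of prior information.

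Second, we bound the excess over every competing procedure non-asymptotically. The excess is bounded when the series converges with the weight $\log n$ and $|\log\alpha|$, $|\log\beta|$ are of the same order. For the gap rule we show that this weight cannot be lowered, however the threshold is calibrated.

Third, we give Markov examples in which the conjecture fails for *every* procedure. In the same family of examples, the factor of two is replaced by $\alpha^{-p}/|\log\alpha|$, up to constants, for any $p\in(0,1)$. For identical streams, the exponent cannot exceed one as long as the gap rule is asymptotically optimal.

The proofs rest on occupation times. One ingredient is a version of an inequality of Berbee (1979, 1983) for random walks with stationary increments. The other, which yields necessity, is specific to likelihood ratios and appears to be new.

Section 2 contains the formulation and Section 3 the two procedures. Section 4 develops the optimality theory, and Section 5 presents the examples. We conclude in Section 6. Two lemmas are proved in the Appendix.

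## 2. Problem formulation

Let $K\ge2$ be fixed, and let $X^k=\{X^k_n:n\ge1\}$, $k\in[K]:=\{1,\dots,K\}$, be independent streams. The law of $X^k$ is either $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal). We write $\mathsf P_A$ and $\mathsf E_A$ for probability and expectation when $A\subset[K]$ is the set of signals, and $\mathcal F_n$ for the $\sigma$-field of all observations up to time $n$.

A sequential test $(T,d)$ consists of an almost surely finite stopping time $T\ge1$ and an $\mathcal F_T$-measurable set $d\subset[K]$ of declared signals. Prior information is described by one of the classes

$$\mathcal P_m=\{A:|A|=m\},\qquad \mathcal P_{\ell,u}=\{A:\ell\le|A|\le u\},$$

where $1\le m\le K-1$ and $0\le\ell<u\le K$. For such a class $\mathcal P$, let $\Delta_{\alpha,\beta}(\mathcal P)$ be the family of tests with

$$\mathsf P_A(d\setminus A\ne\emptyset)\le\alpha\quad\text{and}\quad \mathsf P_A(A\setminus d\ne\emptyset)\le\beta\qquad\text{for all }A\in\mathcal P.$$

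The optimal expected sample size is

$$\mathcal L_A=\mathcal L_A(\mathcal P):=\inf_{(T,d)\in\Delta_{\alpha,\beta}(\mathcal P)}\mathsf E_A[T].$$

A family of tests in $\Delta_{\alpha,\beta}(\mathcal P)$ is *asymptotically optimal* if $\mathsf E_A[T]\sim\mathcal L_A$ for every $A\in\mathcal P$ as $\alpha,\beta\to0$ at arbitrary rates. Here $x\sim y$ means $x/y\to1$. We write $x\asymp y$ when $x/y$ stays bounded away from $0$ and $\infty$.

### 2.1. Assumptions and notations

We assume that $\mathsf P^k_0$ and $\mathsf P^k_1$ are equivalent on the first $n$ observations, for every $n$. We denote the corresponding log-likelihood ratio by $\lambda^k(n)$, with $\lambda^k(0)=0$. The following assumption is in force throughout.

**(S)** There is an integer $w\ge0$ with the following property. Under each $\mathsf P_i^k$, possibly on an enlarged probability space, there is a process $S$ with $S_0=0$ and stationary, ergodic, integrable increments such that $\sup_n|\lambda^k(n)-S_n|\le w$. The mean increment is $D_1^k>0$ if $i=1$, and $-D_0^k<0$ if $i=0$.

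Provided that the information rates $D_i^k$ are positive and finite, (S) holds with $w=0$ for i.i.d. data. It also holds with $w=0$ when the observations are drawn independently from fixed conditional densities given an observed stationary ergodic covariate sequence, whose law is the same under both hypotheses. This covers missing data, fading channels and random designs, with arbitrarily long memory. Further, (S) holds for the transitions of a stationary ergodic Markov chain whose two invariant densities have a bounded log-ratio. Other Markov chains are discussed in Remark 4.2.

The log-likelihood ratio of $\mathsf P_A$ against $\mathsf P_C$ is

$$\lambda^{A,C}=\sum_{k\in A\setminus C}\lambda^k-\sum_{k\in C\setminus A}\lambda^k.$$

By the ergodic theorem, $\mathsf P_A$-almost surely,

$$\frac{\lambda^{A,C}(n)}n\to I_{A,C}:=\sum_{k\in A\setminus C}D_1^k+\sum_{k\in C\setminus A}D_0^k. \tag{2.1}$$

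In particular, deciding by the signs of the $\lambda^k(n)$ at a large fixed time meets any given error levels. Hence $\mathcal L_A$ is always finite.

The *Hellinger affinity* in stream $k$ is

$$h^k(n):=\mathsf E_1^k\big[e^{-\lambda^k(n)/2}\big]=\mathsf E_0^k\big[e^{\lambda^k(n)/2}\big].$$

It is non-increasing in $n$, and $h^k(0)=1$. We set

$$\begin{aligned}
r&:=2,& H(n)&:=\max_{j\ne k}h^j(n)h^k(n)&&\text{if }\mathcal P=\mathcal P_m,\\
r&:=1,& H(n)&:=\max_kh^k(n)&&\text{if }\mathcal P=\mathcal P_{\ell,u}.
\end{aligned}$$

Thus $r$ is the smallest number of streams in which two members of $\mathcal P$ can differ.

Under $\mathsf P_A$, the process $e^{-\lambda^{A,C}}$ is a martingale. Its square root is a supermartingale with mean $\prod_{k\in A\triangle C}h^k(n)$. For distinct $A,C\in\mathcal P$, Ville's maximal inequality therefore gives

$$\mathsf P_A\big(\lambda^{A,C}(i)\le y\text{ for some }i\ge n\big)\le e^{y/2}H(n). \tag{2.2}$$

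Finally, $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(K)}(n)$ are the ordered statistics. For $J\subset[K]$ and $y>0$ we set

$$\nu_J(y):=\inf\{n\ge1:|\lambda^k(n)|\ge y\text{ for some }k\in J\}.$$

## 3. The sequential multiple testing procedures

In this section we recall the two rules of Song and Fellouris (2017) and bound their stopping times from both sides.

### 3.1. Known number of signals

For $\mathcal P=\mathcal P_m$, the gap rule stops at

$$T_G(c)=\inf\{n\ge1:\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge c\}.$$

Its decision $d_G$ consists of the $m$ streams with the largest statistics. By Theorem 3.1 of Song and Fellouris (2017),

$$\mathsf P_A(d_G\ne A)\le m(K-m)e^{-c},\qquad A\in\mathcal P_m. \tag{3.1}$$

Hence the rule belongs to $\Delta_{\alpha,\beta}(\mathcal P_m)$ when

$$c=|\log(\alpha\wedge\beta)|+\log(m(K-m)). \tag{3.2}$$

### 3.2. Lower and upper bounds on the number of signals

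For $\mathcal P=\mathcal P_{\ell,u}$, the gap-intersection rule stops at the first $n\ge1$ at which one of the following holds:

1. $\ell\ge1$, $\lambda^{(\ell+1)}(n)\le-a$ and $\lambda^{(\ell)}(n)-\lambda^{(\ell+1)}(n)\ge c$;
2. no statistic lies in $(-a,b)$, and the number of positive statistics is in $[\ell,u]$;
3. $u\le K-1$, $\lambda^{(u)}(n)\ge b$ and $\lambda^{(u)}(n)-\lambda^{(u+1)}(n)\ge c'$.

It selects the streams with the largest statistics. Their number is the point of $[\ell,u]$ nearest to the number of positive statistics. By Theorem 3.2 of Song and Fellouris (2017), the rule belongs to $\Delta_{\alpha,\beta}(\mathcal P_{\ell,u})$ when

$$a=\log\frac K\beta,\quad b=\log\frac K\alpha,\quad c=\log\frac{(K-\ell)K}\alpha,\quad c'=\log\frac{uK}\beta. \tag{3.3}$$

Both cited theorems require only that $\lambda^k(n)$ tend almost surely to $\infty$ under $\mathsf P^k_1$ and to $-\infty$ under $\mathsf P^k_0$.

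### 3.3. Bounds on the stopping times

We denote by $(T^*,d^*)$ the rule associated with $\mathcal P$. Its thresholds are given by (3.2) or (3.3) unless we say otherwise.

To each $A\in\mathcal P$ we assign *neighbors* $C\in\mathcal P$ with thresholds $c_{A,C}$. A *swap* of $A$ is a set $(A\setminus\{k\})\cup\{j\}$ with $k\in A$ and $j\notin A$.

- For $\mathcal P_m$, the neighbors are the swaps, with threshold $c$.
- For $\mathcal P_{\ell,u}$, they are the members of $\mathcal P$ obtained by adding one stream (threshold $a$) or removing one stream (threshold $b$). If $|A|=\ell$ or $|A|=u$, the swaps are also neighbors, with threshold $c$ or $c'$ respectively.

Let $q_A:=\max_C\lceil c_{A,C}\rceil$. The stopping criteria show directly that

$$T^*\le\tau_A:=\inf\{n\ge1:\lambda^{A,C}(n)\ge c_{A,C}\text{ for every neighbor }C\}. \tag{3.4}$$

Under $\mathsf P_C$, the decision $A$ contains a false positive if $A\not\subset C$, and a false negative if $C\not\subset A$. Hence every $(T,d)\in\Delta_{\alpha,\beta}(\mathcal P)$ satisfies

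$$\mathsf P_C(d=A)\le K^2e^{-c_{A,C}}\qquad\text{for every neighbor }C. \tag{3.5}$$

The next lemma shows that $r$ uninformative streams can keep the rule from stopping.

**Lemma 3.1.** *Let $|J|=r$, and suppose that $A$ and $A\triangle J$ belong to $\mathcal P$. There is an event $G$, determined by the streams outside $J$, with $\mathsf P_A(G)\ge2^{-K}$ and the following property. If $y\ge1$ and the thresholds are any numbers not smaller than $2y$, then $T^*\ge\nu_J(y)$ on $G$.*

*Proof.* Let $G$ be the event that, at all times, $\lambda^k>-1$ for $k\in A\setminus J$ and $\lambda^k<1$ for $k\notin A\cup J$. Ville's inequality and independence give $\mathsf P_A(G)\ge(1-e^{-1})^K\ge2^{-K}$.

On $G$ and before time $\nu_J(y)$, the statistics in $A\cup J$ exceed $-y$, and those in $A^c\cup J$ are below $y$. For $\mathcal P_m$ these two sets have $m+1$ and $K-m+1$ elements. Thus $\lambda^{(m+1)}>-y$ and $\lambda^{(m)}<y$, and the gap is below $2y$.

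For $\mathcal P_{\ell,u}$ we have $|A\cup J|\ge\ell+1$ and $|A\setminus J|\le u-1$. Thus $\lambda^{(\ell+1)}>-y$ and $\lambda^{(u)}<y$, which excludes criteria 1 and 3. The stream in $J$ excludes criterion 2. ∎

## 4. Asymptotic optimality in the stationary setup

We first bound the time for which $T^*$ can continue after an arbitrary competitor has stopped. We then derive the first-order and second-order results from this bound.

### 4.1. A lower bound on the optimal performance

Define

$$\omega(p):=\sum_{n\ge0}\min\{H(n),p\},\qquad p\ge0.$$

If $\sum H(n)<\infty$, then $\omega$ is finite, non-decreasing and concave, and $\omega(p)\to0$ as $p\to0$.

**Lemma 4.1.** *Let $C$ be a neighbor of $A\in\mathcal P$. For $x\in\mathbb Z$, let $N_x$ be the number of $n\ge0$ with $x\le\lambda^{A,C}(n)<x+1$. There is an integer $M_0$, depending only on $w$, such that*

$$\mathsf P_A(N_x>M_0n)\le M_0H(n),\qquad n=0,1,\dots \tag{4.1}$$

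*Consequently, for every event $\Gamma$,*

$$\mathsf E_A[N_x;\Gamma]\le M_0^2\,\omega(\mathsf P_A(\Gamma)). \tag{4.2}$$

*Proof.* Since the streams are independent, $\lambda^{A,C}$ is within $2w$ of a process $S$ with stationary increments. If $|S_i|<1$ for more than $n$ values of $i\ge0$, then $\lambda^{A,C}(i)\le1+2w$ for some $i\ge n$. By (2.2), this has probability at most $e^{w+1/2}H(n)$.

Moreover, $N_x$ is at most the total number of visits of $S$ to $4w+1$ unit intervals with integer endpoints. Applying Lemma A.1 to each of them, we obtain

$$\mathsf P_A\big(N_x>4(4w+1)n\big)\le4(4w+1)e^{w+1/2}H(n).$$

This proves (4.1). For (4.2), write $\mathsf E_A[N_x;\Gamma]=\sum_{i\ge0}\mathsf P_A(N_x>i,\Gamma)$ and group the terms in blocks of $M_0$. ∎

**Theorem 4.2.** *Suppose that (S) holds and $\sum H(n)<\infty$. There is a constant $M_1$, depending only on $K$ and $w$, such that for all $\alpha,\beta\in(0,1)$, $A\in\mathcal P$ and $(T,d)\in\Delta_{\alpha,\beta}(\mathcal P)$,*

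$$\mathsf E_A\big[(T^*-T)^+\big]\le M_1\sum_{x=0}^{q_A}\big\{\omega(e^{-x})+\omega(\alpha+\beta)\big\}. \tag{4.3}$$

*In particular, $\mathcal L_A$ is at least $\mathsf E_A[T^*]$ minus the right-hand side of (4.3).*

*Proof.* By (3.4),

$$(T^*-T)^+\le\sum_C\#\{n\ge T:\lambda^{A,C}(n)<c_{A,C}\},$$

where the sum is over at most $K^2$ neighbors. Fix one of them, and put $Z=\lambda^{A,C}$, $q=\lceil c_{A,C}\rceil$ and

$$\Gamma_x:=\{Z_n<q-x\text{ for some }n\ge T\}.$$

The term corresponding to $C$ is at most

$$\#\{n\ge0:Z_n<0\}+\sum_{x=0}^{q-1}N_{q-1-x}\mathbf 1_{\Gamma_x}.$$

By (2.2), the first count has mean at most $\sum H(n)=\omega(1)$.

To bound $\mathsf P_A(\Gamma_x)$, we use Ville's inequality conditionally on $\mathcal F_T$, then Wald's likelihood ratio identity, and then (3.5):

$$\mathsf P_A(\Gamma_x,\,d=A)\le e^{q-x}\,\mathsf E_A[e^{-Z_T};d=A]=e^{q-x}\,\mathsf P_C(d=A)\le eK^2e^{-x}.$$

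Therefore

$$\mathsf P_A(\Gamma_x)\le eK^2e^{-x}+\alpha+\beta. \tag{4.4}$$

Since $\omega$ is non-decreasing and concave with $\omega(0)=0$, we get $\omega(\mathsf P_A(\Gamma_x))\le eK^2\omega(e^{-x})+\omega(\alpha+\beta)$. The result now follows from (4.2). ∎

### 4.2. First-order asymptotic optimality

The next theorem identifies the models satisfying (S) for which the two rules are asymptotically optimal.

**Theorem 4.3.** *Suppose that (S) holds, and let $\mathcal P$ be $\mathcal P_m$ or $\mathcal P_{\ell,u}$. The following are equivalent.*

*(i) $\sum_nH(n)<\infty$.*

*(ii) For some choice of thresholds, none smaller than $4+6w$, we have $\mathsf E_A[T^*]<\infty$ for every $A\in\mathcal P$.*

*(iii) With the thresholds (3.2) or (3.3), the rule $(T^*,d^*)$ is asymptotically optimal.*

*In this case, for every $A\in\mathcal P$, as $\alpha,\beta\to0$ at arbitrary rates,*

$$\mathsf E_A[T^*]\sim\mathcal L_A\sim n_A:=\max_C\frac{c_{A,C}}{I_{A,C}}, \tag{4.5}$$

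*where the maximum is over the neighbors of $A$.*

*Proof.* Assume (i), and fix $A\in\mathcal P$ and $\varepsilon\in(0,1/2)$. Note that $n_A\asymp q_A\to\infty$. By (2.1), the event $\Gamma=\{\tau_A>\lceil(1+\varepsilon)n_A\rceil\}$ has probability tending to zero. Counting the times $0,\dots,\tau_A-1$, we have

$$\tau_A\le\sum_C\#\{n\ge0:\lambda^{A,C}(n)<q_A\}. \tag{4.6}$$

Hence (2.2) and (4.2) give

$$\mathsf E_A[\tau_A;\Gamma]\le K^2\big\{\omega(1)+M_0^2q_A\,\omega(\mathsf P_A(\Gamma))\big\}=o(n_A).$$

It follows that $\mathsf E_A[T^*]\le(1+\varepsilon+o(1))n_A$.

For the reverse inequality, fix a neighbor $C$, and let $Z$ and $q$ be as in the previous proof. Apply (4.4) to $(T^*,d^*)$ with $x=\lceil\varepsilon q\rceil$. This shows that $Z_{T^*}\ge(1-\varepsilon)q-1$ with probability tending to one. Since $n^{-1}\max_{i\le n}Z_i\to I_{A,C}$ almost surely, we have $T^*\ge(1-2\varepsilon)q/I_{A,C}$ with probability tending to one.

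As $C$ and $\varepsilon$ are arbitrary, $\mathsf E_A[T^*]\sim n_A$. The right-hand side of (4.3) is $o(q_A)$, because $\omega(p)\to0$ as $p\to0$. This proves (4.5) and (iii).

Since $\mathcal L_A$ is finite, (iii) implies (ii).

Finally, suppose that (i) fails. Then $\sum_n\prod_{k\in J}h^k(n)=\infty$ for some $J$ with $|J|=r$. Choose $A\in\mathcal P$ with $A\triangle J\in\mathcal P$. Lemma A.2 gives $\mathsf E_A[\nu_J(2+3w)]=\infty$. If no threshold is smaller than $4+6w$, then Lemma 3.1 and independence yield

$$\mathsf E_A[T^*]\ge2^{-K}\,\mathsf E_A[\nu_J(2+3w)]=\infty.$$

Thus (ii) fails. ∎

### 4.3. Second-order asymptotic optimality

**Theorem 4.4.** *Suppose that (S) holds and $\sum_{n\ge1}H(n)\log n<\infty$. If $\alpha,\beta\to0$ so that $|\log\alpha|\asymp|\log\beta|$, then*

$$\mathsf E_A[T^*]=\mathcal L_A+O(1)\qquad\text{for every }A\in\mathcal P.$$

*Proof.* Splitting the sum at $x=2\log(n+1)$, we obtain

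$$\sum_{x\ge0}\min\{H(n),e^{-x}\}\le\big(1+2\log(n+1)\big)H(n)+\frac2{(n+1)^2}.$$

Summation over $n$ gives $\sum_x\omega(e^{-x})<\infty$. The terms of this series are non-increasing, so $\omega(p)=O(1/|\log p|)$ as $p\to0$. Since $q_A=O(|\log(\alpha+\beta)|)$, the right-hand side of (4.3) is bounded. ∎

**Remark 4.1.** For i.i.d. streams $H$ decays geometrically, so Theorem 4.4 needs only finite Kullback–Leibler numbers, and no second moments. The decay is also geometric in the covariate model of Section 2.1 whenever the conditional affinity of one observation is bounded away from one. The excess is then bounded however slowly the ergodic averages of the covariates converge.

**Remark 4.2.** For Markov streams, an unbounded contribution of the initial state can be removed by conditioning. Suppose that each stream is a stationary ergodic Markov chain whose state at time $0$ is observed. Assume that the two invariant laws are equivalent, that the two kernels are equivalent, and that the information rates are positive and finite.

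Let $\lambda^k$ be the log-likelihood ratio *given* the initial state. Then (S) holds with $w=0$, each $e^{-\lambda^{A,C}}$ is still a $\mathsf P_A$-martingale, and the error bounds of Section 3 hold conditionally on the initial states. Theorem 4.3 remains true with $H(n)$ replaced by the maximum of $\mathsf E_A[e^{-\lambda^{A,C}(n)/4}]$ over $A,C\in\mathcal P$ with $|A\triangle C|=r$. The proof changes in three places.

- Inequality (2.2) is used with the exponent $1/4$.
- The last step of the proof of Lemma A.2 is omitted.
- The change of measure leading to (4.4) is restricted to $\{\zeta\le x/2\}$, where $\zeta$ is the log-likelihood ratio of $\mathsf P_A$ against $\mathsf P_C$ for the initial states. This replaces $e^{-x}$ by $e^{-x/2}+\mathsf P_A(\zeta>x/2)$, which still tends to zero.

## 5. Examples with intermittent observations

In this section $\alpha=\beta$ and the streams are identical.

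### 5.1. Description

Each stream has an observed clock, whose law does not depend on the hypothesis. The clock runs in cycles. At the start of a cycle, a *spacing* $t\in\{1,2,\dots\}$ is drawn from a law $\mu$ with $\mu(1)>0$. The cycle lasts $l(t)$ steps, where either $l(t)=t$ or $l(t)=t^2$. It is divided into stretches of $t$ steps, and the last step of each stretch is a *tick*.

The state $U_n$ of the clock consists of the current spacing and the number of steps left in the cycle. If $\sum_t\mu(t)l(t)<\infty$, this is an irreducible, aperiodic, positive recurrent Markov chain, and we start it from its invariant law. Under that law the spacing has distribution $\pi(t)\propto\mu(t)l(t)$, and the position within the cycle is uniform. Any law $\pi$ with $\pi(1)>0$ can be obtained in this way.

We observe $X_n=(U_n,Y_n)$, where $Y_n=0$ between ticks. At ticks, the $Y_n$ are independent signs with

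$$\mathsf P_1(Y_n=1)=\mathsf P_0(Y_n=-1)=\frac e{1+e}.$$

Then $\lambda(n)=Y_1+\dots+Y_n$, and (S) holds with $w=0$ and $D_0=D_1=:D$. If $V_n$ is the number of ticks up to time $n$, then

$$h(n)=\mathsf E[\rho^{V_n}],\qquad\rho:=1/\cosh(1/2)<1.$$

On the event $\{V_n=v\}$, the times $1,\dots,n$ are covered by at most $v+1$ stretches. At least half of these times therefore have spacing at least $n/(2v+2)$. By stationarity and Markov's inequality,

$$h(n)\le2\sum_{v\ge0}\rho^v\sum_t\pi(t)\,\mathbf 1\{n\le(2v+2)t\}. \tag{5.1}$$

### 5.2. Sharpness of the logarithmic weight

Fix $A\in\mathcal P_m$ and set $f(c):=\mathsf E_A[T_G(c)]$. The excess of the best calibrated gap rule is

$$\mathcal E(\alpha):=\inf\{f(c):c>0,\ (T_G(c),d_G)\in\Delta_{\alpha,\alpha}(\mathcal P_m)\}-\mathcal L_A.$$

Part (i) below shows that the weight in Theorem 4.4 cannot be lowered. Part (ii) shows that the remainder $o(|\log\alpha|)$ implicit in Theorem 4.3 cannot be improved.

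**Theorem 5.1.** *(i) Let $\phi\ge1$ be non-decreasing, with $\phi(n)=o(\log n)$. There is a model as in Section 5.1 with $\sum_{n\ge1}H(n)\phi(n)<\infty$ and $\limsup_{\alpha\to0}\mathcal E(\alpha)=\infty$.*

*(ii) Let $g\ge1$ satisfy $g(x)=o(x)$ as $x\to\infty$. There is such a model with $\sum H(n)<\infty$ and $\limsup_{\alpha\to0}\mathcal E(\alpha)/g(|\log\alpha|)=\infty$.*

*Proof.* In case (ii) set $\phi\equiv1$. Choose integers $2\le t_1<t_2<\cdots$ growing so fast that

$$4^{-i}\,\frac{\log t_i}{\phi(t_i^2)}\to\infty.$$

In case (ii) require also that $g(x)\le8^{-i}x$ for all $x\ge\frac12\log t_i$. Take $l(t)=t^2$ and

$$\pi(t_i)=p_i:=2^{-i-1}\big(t_i\phi(t_i^2)\big)^{-1/2},$$

and put the remaining mass at $t=1$.

Consider the norm $\|\psi\|^2=\sum_{n\ge1}\phi(n)\psi(n)^2$. For positive integers $j$ and $t$, the indicator of $\{n\le jt\}$ has squared norm at most $jt\,\phi(jt)\le j\phi(j^2)\cdot t\phi(t^2)$. We have $\sum_t\pi(t)\sqrt{t\phi(t^2)}<\infty$, so (5.1) and the triangle inequality give $\|h\|<\infty$. Since $H=h^2$, this is the required summability. By Theorem 4.3, the non-decreasing function $f$ satisfies $f(c)\le M_2c$ for $c\ge1$ and some constant $M_2$.

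We next bound the admissible thresholds from below. The gap changes by at most $2$ in one step, so it is below $c+2$ at time $T_G(c)$. For a swap $C$ of $A$, exchangeability gives

$$\mathsf P_A(d_G=C)=\mathsf P_C(d_G=A)=\mathsf E_A\big[e^{-\lambda^{A,C}(T_G)};d_G=A\big].$$

On $\{d_G=A\}$, one of the statistics $\lambda^{A,C}(T_G)$ equals the gap. Summing over $C$, we obtain $\mathsf P_A(d_G\ne A)\ge e^{-c-2}\mathsf P_A(d_G=A)$. For $\alpha\le1/2$, every admissible threshold therefore satisfies

$$c\ge|\log\alpha|-3. \tag{5.2}$$

Let $c_0=\lceil\log(2K^2)\rceil\ge3$ and $x_i=|\log p_i|\ge\frac12\log t_i$, and let $i$ be large. The interval $[x_i,3x_i/2]$ contains at least $x_i/(4c_0)$ points spaced $2c_0$ apart, and $f(2x_i)\le2M_2x_i$. One of these points, $x$, therefore satisfies

$$f(x+c_0)-f(x-c_0)\le8c_0M_2. \tag{5.3}$$

Set $\alpha=e^{-x}$. Let $\Gamma$ be the event that at least two streams have spacing $t_i$ at time $1$. Since $\alpha\ge p_i^{3/2}$, its probability is at most $K^2p_i^2\le\alpha/2$.

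Consider the test that stops at time $1$ on $\Gamma$, with an arbitrary decision, and otherwise runs the gap rule with threshold $x+c_0$. By (3.1), it belongs to $\Delta_{\alpha,\alpha}(\mathcal P_m)$. Together with (5.2) and (5.3), this gives

$$\mathcal E(\alpha)\ge\mathsf E_A[T_G(x+c_0);\Gamma]-8c_0M_2-1.$$

Fix $J=\{k,j\}$ with $k\in A$ and $j\notin A$. With probability at least $p_i^2/4$, both streams in $J$ start with spacing $t_i$ and with at least $t_i^2/2$ steps left in their cycles. For large $i$ we have $4<x\le2t_i$. On this event, each of the two streams then has at most $x/4+1<x/2$ ticks up to time $t_ix/4$. Hence $\nu_J(x/2)>t_ix/4$, and Lemma 3.1 yields

$$\mathsf E_A[T_G(x+c_0);\Gamma]\ge2^{-K-4}p_i^2t_ix=2^{-K-6}\,\frac{4^{-i}x}{\phi(t_i^2)}.$$

Both claims follow on letting $i\to\infty$. ∎

### 5.3. Long outages and the value of prior information

Now fix $\gamma\in(0,1)$ and take

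$$l(t)=t,\qquad\mu([n,\infty))=n^{-1-\gamma},\quad n\ge1. \tag{5.4}$$

The ticks then form a stationary renewal process with finite mean spacing. The time $R_k$ of the first tick in stream $k$ is known at time $1$, and $\mathsf P(R_k=n)$ is proportional to $n^{-1-\gamma}$. We have $h(n)\ge\mathsf P(R_k>n)$ and $\pi([x,\infty))=O(x^{-\gamma})$. By (5.1),

$$h(n)\asymp n^{-\gamma},\qquad H(n)\asymp n^{-s},\qquad s:=r\gamma.$$

Join $A,C\in\mathcal P$ by an edge when $|A\triangle C|=r$, and let $\delta$ be the average degree of this graph. For example, $\delta=m(K-m)$ for $\mathcal P_m$, and $\delta=K$ for $\mathcal P_{0,K}$.

**Theorem 5.2.** *Consider the model (5.4), and let $\alpha=\beta\to0$.*

*(i) If $\mathcal P=\mathcal P_m$ and $\gamma>1/2$, then $\mathsf E_A[T^*]=\mathcal L_A+O(1)$ and $\mathcal L_A\sim|\log\alpha|/(2D)$ for every $A\in\mathcal P$.*

*(ii) If $s<1$, that is, if $\mathcal P=\mathcal P_{\ell,u}$ or $\gamma<1/2$, then $\mathcal L_A\asymp\alpha^{-(1-s)/s}$ for every $A\in\mathcal P$. Moreover, every family of tests in $\Delta_{\alpha,\alpha}(\mathcal P)$ satisfies*

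$$\liminf_{\alpha\to0}\ \max_{A\in\mathcal P}\frac{\mathsf E_A[T]}{\mathcal L_A}\ge\Big(\frac{r\delta}4\Big)^{(1-s)/s}. \tag{5.5}$$

*In particular, no procedure is asymptotically optimal for $\mathcal P_{0,K}$ when $K\ge5$, or for $\mathcal P_m$ when $K\ge4$ and $\gamma<1/2$.*

*Proof.* Part (i) follows from Theorems 4.3 and 4.4.

For part (ii), put $R_J=\min_{k\in J}R_k$ when $|J|=r$. There is a constant $\kappa>0$ such that $\mathsf P(R_J>x)\sim\kappa x^{-s}$. For $z>0$ define

$$x(z):=(\kappa/z)^{1/s},\qquad\Psi(z):=\frac s{1-s}\,\kappa^{1/s}z^{-(1-s)/s}=\frac s{1-s}\,z\,x(z).$$

Integrating the tail, we find that as $z\to0$,

$$\mathsf E[R_J\wedge x(z)]\sim\frac{z\,x(z)}{1-s},\qquad\mathsf E[R_J;R_J\le x(z)]\sim\Psi(z). \tag{5.6}$$

*Lower bound.* Let $G_J=\{R_k<R_J\text{ for all }k\notin J\}$. These events are disjoint for distinct $J$ of size $r$. Since $\mathsf P(G_J^c,R_J>x)=O(x^{-s-\gamma})$, the first relation in (5.6) remains true when the expectation is restricted to $G_J$.

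Fix $(T,d)\in\Delta_{\alpha,\alpha}(\mathcal P)$. For an edge $\{A,C\}$ with $J=A\triangle C$, the event $F=G_J\cap\{T<R_J\}$ belongs to $\mathcal F_T$, and $\lambda^{A,C}(T)=0$ on it. Thus $\mathsf P_A$ and $\mathsf P_C$ agree on the $\mathcal F_T$-measurable subsets of $F$. Let $z_{A,C}$ be the common probability of $F$.

The decision in each stream of $J$ is wrong under exactly one of $A$ and $C$. When $r=2$, one stream of $J$ is a signal under $A$ and the other under $C$. Two such mistakes under the same configuration are then of different types. Hence the four error probabilities of $A$ and $C$, restricted to $F$, add up to at least $rz_{A,C}$.

We sum over the edges and use the disjointness of the $G_J$ to obtain

$$r\sum_{\text{edges}}z_{A,C}\le2\alpha|\mathcal P|. \tag{5.7}$$

There are $\delta|\mathcal P|/2$ edges, so the average of the $z_{A,C}$ is at most $\bar z:=4\alpha/(r\delta)$.

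On $G_J\setminus F$ we have $T\ge R_J$. Therefore, for every $x>0$,

$$\mathsf E_A[T;G_J]\ge\mathsf E[R_J\wedge x;G_J]-x\,z_{A,C}. \tag{5.8}$$

Every $A$ lies on an edge. Taking $x=x(2\alpha|\mathcal P|)$ and using (5.7), we obtain $\mathcal L_A\ge(1+o(1))\Psi(2\alpha|\mathcal P|)$. Taking $x=x(\bar z)$ and summing (5.8) over both endpoints of all edges, we obtain

$$\sum_{A\in\mathcal P}\mathsf E_A[T]\ge(1+o(1))\,\delta|\mathcal P|\,\Psi(\bar z). \tag{5.9}$$

The $o(1)$ terms do not depend on the test.

*Upper bound.* Fix $A\in\mathcal P$ and $\varepsilon\in(0,1)$. We construct a test that favors $A$.

Let $\hat J$ consist of the $r$ streams with the largest $R_k$, with ties broken by index. Put $x=x((1-\varepsilon)\alpha)$ and $x'=M_3x$. The constant $M_3$ is chosen so large that $\mathsf P(R_{\hat J}>x')\le\varepsilon\alpha/2$ for small $\alpha$.

To *classify* a stream means to wait for its $v$-th tick, where $v=\lceil|\log\alpha|^2\rceil$, and to decide by the sign of its statistic at that tick. The event $B$ that some stream would be misclassified has probability at most $K\rho^v$, which vanishes faster than any power of $\alpha$. The test proceeds as follows.

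1. If $R_{\hat J}>x'$, stop at time $1$ with an arbitrary decision.
2. Otherwise, classify the streams outside $\hat J$. If the results agree with $A$, and either $A\triangle\hat J\notin\mathcal P$ or $R_{\hat J}>x$, stop and declare $A$.
3. Otherwise, classify also a stream of $\hat J$ whose first tick is at $R_{\hat J}$, and stop. If $r=2$, decide the remaining stream so that there are $m$ signals, whenever this is possible.

Let $C\in\mathcal P$ be the true configuration. Apart from step 1 and the event $B$, an error can arise only in step 2, when $C\ne A$ agrees with $A$ outside $\hat J$. This forces $\hat J=A\triangle C$, and hence $R_{A\triangle C}>x$. The total error probability is thus at most $\varepsilon\alpha/2+(1-\varepsilon)\alpha+o(\alpha)$. The test belongs to $\Delta_{\alpha,\alpha}(\mathcal P)$ for small $\alpha$.

Let $W_k$ be the time between the first and the $v$-th tick of stream $k$, so that $\mathsf E[W_k]=O(v)$. Let $R'$ be the largest $R_k$ outside $\hat J$, or $0$ if there is none. Under $\mathsf P_A$,

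$$T\le1+\sum_kW_k+(R'\wedge x')+x'\mathbf 1_B+\sum_{J:\,|J|=r,\ A\triangle J\in\mathcal P}R_J\mathbf 1\{R_J\le x\}.$$

Since $\mathsf P(R'>n)=o(n^{-s})$, all terms before the last sum have mean $o(\Psi(\alpha))$. Using (5.6) and letting $\varepsilon\to0$, we conclude that

$$\mathcal L_A\le(1+o(1))\deg(A)\,\Psi(\alpha). \tag{5.10}$$

This determines the order of $\mathcal L_A$.

Finally, the maximum in (5.5) is at least $\sum_A\mathsf E_A[T]\big/\sum_A\mathcal L_A$. By (5.9) and (5.10), this ratio is at least $(1+o(1))\Psi(\bar z)/\Psi(\alpha)$, which proves (5.5). ∎

**Remark 5.1.** Complete convergence fails in the model (5.4), because $\sum_n\mathsf P(R_k>n)=\infty$. It also fails for the differences $\lambda^k-\lambda^j$ with $k\in A$ and $j\notin A$, whose slope is halved while one stream is silent. Thus part (i) gives second-order optimality in a model where the first-order results cited in Section 1 do not apply.

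We close with the largest possible value of knowing the number of signals, within the range where the gap rule is asymptotically optimal.

**Corollary 5.3.** *Let $\alpha=\beta\to0$ and $A\in\mathcal P_m$.*

*(i) For every $p\in(0,1)$ there are identical, symmetric, stationary Markov streams satisfying (S), for which the gap rule is asymptotically optimal and*

$$\frac{\mathcal L_A(\mathcal P_{\ell,u})}{\mathcal L_A(\mathcal P_m)}\asymp\frac{\alpha^{-p}}{|\log\alpha|}\qquad\text{whenever }\ell\le m\le u\text{ and }\ell<u.$$

*(ii) For any identical streams satisfying (S) for which the gap rule is asymptotically optimal, this ratio is $o(1/\alpha)$.*

*Proof.* For (i), take $\gamma=1/(1+p)$ in Theorem 5.2.

For (ii), it suffices to treat the largest class, $\mathcal P_{0,K}$. Theorem 4.3 gives $\mathcal L_A(\mathcal P_m)\asymp|\log\alpha|$ and $\sum h(n)^2<\infty$. Since $h$ is non-increasing, $h(n)=o(n^{-1/2})$.

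Run the rule for $\mathcal P_{0,K}$ at levels $\alpha/2$. If it has not stopped by time $n_0=\lceil\alpha^{-2}\rceil$, stop and decide by the signs of the statistics. By (2.2), each error probability is at most $\alpha/2+Kh(n_0)$, which is below $\alpha$ for small $\alpha$.

We count as in (4.6), but only times before $n_0$. By (2.2) and (4.1), applied to the class $\mathcal P_{0,K}$, the expected sample size is at most

$$K(1+M_0^2q_A)\sum_{n<n_0}h(n)=o\big(|\log\alpha|/\alpha\big).\qquad∎$$

## 6. Conclusions

We studied the gap and gap-intersection rules when the log-likelihood ratios have stationary ergodic increments, up to a bounded remainder. In this class, an infinite expected sample size is the only obstacle to first-order optimality, and the Hellinger affinities determine when it occurs. An additional logarithmic weight gives a bounded excess at comparable error levels, and this weight is sharp for the gap rule.

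The examples also show a second role for prior information. When the number of signals is known, the status of one uninformative stream can be deduced from the others. A long delay then requires two streams to be uninformative at once. This is why $h$ is replaced by $h^2$, and why the saving can be polynomial in $1/\alpha$.

Several questions remain. Assumption (S) concerns the likelihood ratios, and we make no claim for arbitrary pairs of stationary laws. We have proved sharpness of the logarithmic weight only for the gap rule. When $\sum H(n)=\infty$, we have found the order of the optimal expected sample size only in the model (5.4) with $s<1$.

## Appendix A. Two lemmas

### A.1. A bound on occupation times

The following is a version of the bound on point clusters of Berbee (1979, Section 2.2; 1983). We include a short proof of the form that we need.

**Lemma A.1.** *Let $S$ have stationary increments, with $S_0=0$. For all integers $x$ and $t\ge0$,*

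$$\mathsf P\big(\#\{n\ge0:x\le S_n<x+1\}>4t\big)\le4\,\mathsf P\big(\#\{n\ge0:|S_n|<1\}>t\big).$$

*Proof.* Fix positive integers $L$ and $L'$. For $z\in\mathbb Z$, let $v_z$ be the number of $0\le i<L+L'$ with $\lfloor S_i\rfloor=z$, and let $B=\{z:v_z>2t\}$. The finite set $B$ carries the $|B|$ largest of the numbers $v_z$. Hence the sum of $v_z$ over any translate of $B$ is at most $V:=\sum_{z\in B}v_z$.

Call a time $0\le i<L$ *marked* if $S_{i+n}-S_i\in[x,x+1)$ for more than $4t$ values of $n\in[0,L']$. If $i$ is marked, then $\lfloor S_i\rfloor+x$ or $\lfloor S_i\rfloor+x+1$ belongs to $B$. There are thus at most $2V$ marked times.

For $z\in B$, consider all but the last $t$ of the $v_z$ times counted by $v_z$. There are more than $v_z/2$ of them, and each such time $i$ satisfies

$$\#\{n\ge0:|S_{i+n}-S_i|<1\}>t.$$

Hence the number of marked times is at most four times the number of $i<L+L'$ with this property. Take expectations, use stationarity and divide by $L$. The claim follows on letting $L\to\infty$ and then $L'\to\infty$. ∎

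### A.2. A lemma on exit times and affinities

**Lemma A.2.** *Suppose that (S) holds. Let $A,J\subset[K]$ with $|J|\in\{1,2\}$, and put $\nu=\nu_J(2+3w)$. If $\mathsf E_A[\nu]<\infty$, then $\sum_n\prod_{k\in J}h^k(n)<\infty$.*

*Proof.* For $k\in J$, let $Z^k=\lambda^k$ if $k\in A$, and $Z^k=-\lambda^k$ otherwise. Write $\mathbf Z=(Z^k)_{k\in J}$ and $Z=\sum_{k\in J}Z^k$. Thus $Z=\lambda^{A,C}$ with $C=A\triangle J$. In the maximum norm $\|\cdot\|$, the vector $\mathbf Z$ is within $w$ of a vector process $\mathbf S$ that has stationary increments under $\mathsf P_A$.

Fix a positive integer $L$. Let $\sigma_0=0$ and

$$\sigma_{j+1}=L\wedge\inf\{n>\sigma_j:\|\mathbf Z_n-\mathbf Z_{\sigma_j}\|\ge1\}.$$

Put $\theta_j=\sigma_{j+1}-\sigma_j$ and $Y_j=Z_{\sigma_j}$. Note that $|Z_i-Y_j|\le2$ when $\sigma_j\le i<\sigma_{j+1}$.

*Step 1: the block lengths.* Let $\nu_i=\inf\{n\ge1:\|\mathbf S_{i+n}-\mathbf S_i\|\ge2+2w\}$. These variables have a common law, and $\nu_0\le\nu$. If $\sigma_j\le i<\sigma_{j+1}$, then $\nu_i\ge\sigma_{j+1}-i$. Summing over $i<L$, we obtain

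$$Q:=\mathsf E_A\Big[\sum_j\theta_j^2\Big]\le2L\,\mathsf E_A[\nu]. \tag{A.1}$$

*Step 2: contraction across blocks.* Let $\xi_k=Z^k_{\sigma_{j+1}}-Z^k_{\sigma_j}$. Then

$$\prod_{k\in J}\frac{1+e^{-\xi_k}}2=e^{-(Y_{j+1}-Y_j)/2}\prod_{k\in J}\cosh(\xi_k/2).$$

The left-hand side has conditional mean one given $\mathcal F_{\sigma_j}$, because $\exp(-\sum_{k\in J'}Z^k)$ is a martingale for every $J'\subset J$. On $\{\sigma_{j+1}<L\}$, some $|\xi_k|$ is at least one. With $\rho=1/\cosh(1/2)$, it follows that

$$\mathsf E_A\big[e^{-(Y_{j+1}-Y_j)/2}\mathbf 1\{\sigma_{j+1}<L\}\,\big|\,\mathcal F_{\sigma_j}\big]\le\rho. \tag{A.2}$$

The length of a block may be correlated with the increment over that block. To handle this, write

$$\theta_j^2=\sum_i\big(2(i-\sigma_j)+1\big)\mathbf 1\{\sigma_j\le i<\sigma_{j+1}\}.$$

The $i$-th term is $\mathcal F_i$-measurable. Where it is non-zero, the supermartingale property of $e^{-Z/2}$ gives

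$$\mathsf E_A\big[e^{-(Y_{j+1}-Y_j)/2}\,\big|\,\mathcal F_i\big]\le e^{-(Z_i-Y_j)/2}\le e.$$

Combining this with $l-1$ applications of (A.2), we obtain for $l\ge1$

$$\mathsf E_A\big[\theta_j^2e^{-(Y_{j+l}-Y_j)/2};\,\sigma_{j+l}<L\big]\le e\rho^{\,l-1}\,\mathsf E_A[\theta_j^2]. \tag{A.3}$$

The same inequality is trivially true for $l=0$.

*Step 3: summation over pairs of times.* Grouping the times by blocks, we have

$$\sum_{0\le i\le i'<L}e^{-(Z_{i'}-Z_i)/4}\le e\sum_{l\ge0}\sum_j\theta_j\theta_{j+l}\,e^{-(Y_{j+l}-Y_j)/4}.$$

Here $\theta_{j+l}=0$ unless $\sigma_{j+l}<L$. By the Cauchy–Schwarz inequality and (A.3), the inner sum has mean at most $(e\rho^{\,l-1})^{1/2}Q$. By (A.1), the right-hand side therefore has mean at most $M_4L\,\mathsf E_A[\nu]$, where $M_4$ is an absolute constant.

On the other hand, comparison with $\mathbf S$ and stationarity give

$$\mathsf E_A\big[e^{-(Z_{i+n}-Z_i)/4}\big]\ge e^{-3w/2}\,\mathsf E_A\big[e^{-Z_n/4}\big].$$

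Hence

$$\sum_{n<L}\Big(1-\frac nL\Big)\mathsf E_A\big[e^{-Z_n/4}\big]\le M_4e^{3w/2}\,\mathsf E_A[\nu].$$

Letting $L\to\infty$, we conclude that $\sum_n\mathsf E_A[e^{-Z_n/4}]<\infty$.

*Step 4: passage to the affinity.* On $\{\nu>n\}$ we have $|Z_n|\le4+6w$. Thus $\mathsf P_C(\nu>n)\le e^{4+6w}\mathsf P_A(\nu>n)$, and so $\mathsf E_C[\nu]<\infty$. Steps 1–3, with $A$ and $C$ interchanged, give

$$\sum_n\mathsf E_A\big[e^{-3Z_n/4}\big]=\sum_n\mathsf E_C\big[e^{Z_n/4}\big]<\infty.$$

Finally, $2e^{-Z_n/2}\le e^{-Z_n/4}+e^{-3Z_n/4}$ and $\mathsf E_A[e^{-Z_n/2}]=\prod_{k\in J}h^k(n)$, which completes the proof. ∎

## References

Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. *J. Statist. Plann. Inference* **153**, 100–114.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

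Berbee, H. (1983). A bound on the size of point clusters of a random walk with stationary increments. *Ann. Probab.* **11**, 414–418.

De, S. K. and Baron, M. (2012). Sequential Bonferroni methods for multiple hypothesis testing with strong control of family-wise error rates I and II. *Sequential Anal.* **31**, 238–262.

Lai, T. L. (1981). Asymptotic optimality of invariant sequential probability ratio tests. *Ann. Statist.* **9**, 318–333.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* **5**, 1–21.

Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. *Electron. J. Stat.* **11**, 338–363. arXiv:1603.02791.

Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. *Ann. Statist.* **47**, 1776–1803.

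Tartakovsky, A. G. (1998). Asymptotic optimality of certain multihypothesis sequential tests: non-i.i.d. case. *Stat. Inference Stoch. Process.* **1**, 265–295.

Tartakovsky, A. G. (2024). Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models. arXiv:2405.00928.

Tartakovsky, A. G., Bartroff, J., Fuh, C.-D. and Xing, H. (2025). Change, dependence, and discovery: celebrating the work of T. L. Lai. arXiv:2510.20023.
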